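# On the Running Time of the Metropolis Attack on Substitution Ciphers over Random Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for the Metropolis attack on substitution ciphers, started from a random key. The language is a random $m$-gram model on $N$ letters with independent uniform weights, where $m$ is fixed and $N\to\infty$. A ciphertext of length $32N\ln N$ determines the key. Nevertheless, for $m\ge4$ and length asymptotic to $CN\ln N$, the attack needs a positive power of $N!$ steps with high probability. For fixed $C$ this power tends to $1$ as $m$ grows. For $m=3$ we bound the expected number of steps in the same way. For $m\ge4$ the attack still needs $\exp(N^{1/9})$ steps at every length between $N$ and $N^{2m/7-\epsilon}$. For $m=2$ we prove a factorial bound for the idealized sampler that uses limiting digram frequencies.

## 1 Introduction

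### 1.1 Cryptographic Background

A substitution cipher hides a message by permuting the $N$ letters of its alphabet. The key has entropy $\ln N!$, so Shannon's theory [11] suggests that a ciphertext of length of order $N\ln N$ should determine it. A well known way to search for the key is due to Coram and Beineke and is described by Diaconis [5]. Each candidate key is scored by the plausibility of the resulting text, and the Metropolis algorithm is run on the candidates. Connor [3] and Chen and Rosenthal [1] found that this works very well for English.

Wertheimer [13] introduced random alphabets to study the attack for large $N$. His Theorem 4.4 concerns a Gibbs measure built from digram frequencies, in which the inverse temperature plays the role of the text length. It shows that the correct key has non-vanishing mass at lengths of order $N\ln N$. He takes this as evidence that the algorithm will find the key, and proposes $m$-gram scores with $m\ge3$ as the next case to study. We show that the guarantee on the mass extends to every $m$, but cannot be improved to a guarantee of efficient decryption.

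### 1.2 A Brief Summary of Main Results

We ask three questions about the random $m$-gram model of Section 1.4.

1. Does a ciphertext of length of order $N\ln N$ single out the key?
2. How long does the algorithm take to find the key from a random start?
3. How much text would it need in order to be fast?

Theorem 2.1 answers question 1. For every $m\ge2$, length $32N\ln N$ puts almost all of the stationary mass on the key.

Our main result, Theorem 4.1, addresses question 2. Suppose the length is asymptotic to $CN\ln N$ with $C>1$, and put
$$\eta_m(C)=\max_{0\le\alpha\le1}\Big(\alpha-\frac C2\alpha^m\Big)=\Big(1-\frac1m\Big)\Big(\frac{2}{Cm}\Big)^{1/(m-1)}.$$
For $m\ge4$, the algorithm needs at least $(N!)^{\eta_m(C)-o(1)}$ steps with probability tending to $1$. For example, when $m=4$ and $C=32$, the ciphertext determines the key, but it takes at least $(N!)^{3/16-o(1)}$ steps to get a quarter of the letters right. As $m$ grows, $\eta_m(C)$ tends to $1$, the exponent of exhaustive search. For $m=3$ the same bound holds for the expected number of steps.

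Theorem 4.2 addresses question 3. For $m\ge4$, the running time remains at least $\exp(N^{1/9})$ at all lengths from $N$ to $N^{2m/7-\epsilon}$.

Finally, Theorem 5.1 treats the digram Gibbs measure of [13]. At inverse temperature $CN\ln N$, with $C>1$, its sampler needs at least $(N!)^{1/(2C)-o(1)}$ steps from a uniform start. We prove no time bound for $m=2$ with the score of an observed ciphertext.

### 1.3 Lower Bounds for Markov Chain Monte Carlo

The classical bottleneck argument, used by Jerrum [8] for planted cliques, shows that *some* starting state is bad. It usually says little about the start that is used in practice; see [12, §7.5.3]. Chen, Mossel and Zadik [2] handled the natural start for cliques, over a wide range of temperatures, by comparison with a birth and death chain. We know of no earlier superpolynomial bound for the cipher attack from a random start.

The difficulty is that the score can rise by order $N\ln N$ among keys that are entirely wrong. This is the same order as the barrier around the correct key, so we must rule out that the climb carries the chain over the barrier.

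We do so by comparing the attack with a chain that is independent of the key. Das and Schramm [4] also compare planted and null dynamics, in order to prove recovery for tensor PCA. Our comparison has to last for factorial time. It rests on the fact that a reversible chain dissipates a bounded amount of entropy however long it runs, which is the starting point of Liu et al. [9]. We combine this with the inequality behind the Donsker–Varadhan formula [6]. In the counting arguments we separate fixed letters from accidental coincidences, as is done for graph matching in [14].

### 1.4 Random Alphabets and Scoring Functions

Fix $m\ge2$ and an alphabet $\aleph$ of $N$ letters. A *gram* is a word of length $m$ and a *context* is a word of length $m-1$. Give the grams i.i.d. weights $\xi_a\sim U[0,1]$. For a context $x$ and a letter $j$, set
$$R_x=\sum_j\xi_{xj},\qquad p_{xj}=\frac{\xi_{xj}}{R_x}.$$
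Appending $j$ to $x$ with probability $p_{xj}$ defines a Markov chain $\Pi$ on contexts. Let $\pi$ be its stationary distribution, and let $\gamma_{xj}=\pi_xp_{xj}$ be the gram frequencies. For $m=2$ this is the model of [13, §4.1].

The plaintext $s$ consists of a uniform context followed by $n$ letters drawn from this chain. We call $n$ its length. The decryption key $\kappa\in S_N$ is uniform and independent of $(\xi,s)$. The ciphertext is $Y=\kappa^{-1}(s)$, with grams $y_t=Y_t\cdots Y_{t+m-1}$. The score of $\sigma\in S_N$ is
$$H(\sigma)=\sum_{t=1}^n\ln q_{\sigma(y_t)},$$
where either $q=p$, as in [5], or $q=\gamma$, as in [13]. Sections 2 and 4 apply to both scores.

From $\sigma$, the algorithm proposes $\sigma'$ by applying a uniform transposition, and accepts with probability $\min\{1,e^{H(\sigma')-H(\sigma)}\}$. A *blind start* is a rule that chooses the initial distribution $\mu$ from the ciphertext alone. The uniform distribution and any fixed key are examples. Let $\tau(k)$ be the first time at which the state agrees with $\kappa$ on at least $k$ letters.

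"With high probability" (whp) refers to $(\xi,s,\kappa)$ as $N\to\infty$, while $P_\mu$ refers to the algorithm's own randomness. We write $\Delta=\ln^2N$, and $K$ for constants independent of $N$ that may change from line to line.

## 2 The Best Scoring Permutation

The main result of this section shows that the score identifies the key. Its proof adapts the good-index argument of [13, §4.3] to an observed text.

**Theorem 2.1.** *Let $m\ge2$ and $n\ge32N\ln N$. Then whp $\sum_{\sigma\ne\kappa}e^{H(\sigma)-H(\kappa)}=o(1)$.*

We need two lemmas, which will also be used later.

**Definition 2.2.** An alphabet is *typical* if

1. $|R_x-N/2|\le N^{2/3}$ for every context $x$;
2. from every context, and for every word $w$ of length $1\le k\le m-1$, the $k$ letters after the next one spell $w$ with probability $(1\pm N^{-1/4})N^{-k}$.

**Lemma 2.3.** *Whp the alphabet is typical.*

*Proof.* Property 1 follows from Hoeffding's inequality. The probability in property 2 is a sum over letters $i$ of the product of $p_a$ over the $k+1$ grams of $xiw$. Each of these grams contains $i$. As $i$ ranges over the letters outside $x$ and $w$, all these grams are distinct. By Hoeffding's inequality, the corresponding sum of products of $\xi_a$ is $2^{-k-1}N\pm N^{2/3}$, except with probability $e^{-\Omega(N^{1/3})}$. Divide by the row sums and take a union bound. ■

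In a typical alphabet $p_a\le3/N$. Every entry of $\Pi^m$, and hence of $\pi$, is $(1+o(1))N^{1-m}$.

The law of $s$, averaged over $\xi$, is invariant under relabeling the letters. So $Y$ has this same law and is independent of $\kappa$. Let $\mathbf P$ denote the law of the text when $\xi$ is conditioned on property 1. It is within $o(1)$ of the law of $Y$ in total variation, and
$$\mathbf P(Y_i=j\mid Y_1,\dots,Y_{i-1})\le3/N.\tag{1}$$

**Lemma 2.4.** *Whp every word of length $1\le\ell\le m$ occurs at most $K(\ln N+n/N^\ell)$ times in $Y$. If $n^2=o(N^m)$, then whp the grams $y_t$ are also distinct.*

*Proof.* By (1), the number of occurrences starting in one residue class modulo $m$ is dominated by a binomial variable with parameters $n+m$ and $(3/N)^\ell$. Apply a Chernoff bound and a union bound. For $t<t'$, the equality $y_t=y_{t'}$ prescribes each letter of $y_{t'}$ in terms of earlier letters, so it has probability at most $(3/N)^m$. ■

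We call $Y$ *regular* if both conclusions hold.

*Proof of Theorem 2.1.* We may take $\kappa=id$. Let $\sigma$ move $k$ letters. Call a context $x$ *bad* for $\sigma$ if $\sigma(x)\ne x$ and
$$\sum_j\sqrt{\xi_{xj}\,\xi_{\sigma(xj)}}>0.449N.$$
The summands are independent with mean $4/9$, so this has probability at most $e^{-cN}$ for some $c>0$. From any set of moved contexts we can greedily select a third for which the pairs $\{x,\sigma(x)\}$ are disjoint. These are bad independently. Union bounds now show that whp no $\sigma$ has more than $4\Delta$ bad contexts, and no $\sigma$ with $k\le\sqrt N$ has any. Fix a typical alphabet with these properties.

Put $p'_a=p_{\sigma(a)}$. The kernel $\sqrt{p_ap'_a}$ has row sums at most $1$, and at most $0.9$ at contexts that are moved and not bad. From any context, each of $p$ and $p'$ leads to such a context after two steps with probability at least
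$$0.99\,\frac kN-\frac{12\Delta}{N}\,1_{\{k>\sqrt N\}}\ge0.98\,\frac kN.$$
Apply $\sqrt{ab}\le(a+b)/2$ to the probabilities of the first two steps. It follows that the cube of the kernel has row sums at most $1-0.098k/N$. Thus for $q=p$,
$$\mathbb E\big[e^{(H(\sigma)-H(id))/2}\mid\xi\big]\le e^{-0.0326\,nk/N}.$$

Under the first conclusion of Lemma 2.4, at most $Knk/N$ contexts of the text are moved. Passing to $q=\gamma$ then changes $H(\sigma)-H(id)$ by $o(nk/N)$. For either score, the expectation on that event is therefore at most $e^{-0.032nk/N}\le N^{-1.02k}$.

At most $N^k$ permutations move $k$ letters. Markov's inequality gives $\sum_{\sigma\ne id}e^{(H(\sigma)-H(id))/2}=o(1)$ whp, which implies the theorem. ■

## 3 Comparing Two Metropolis Chains

Let $\Psi$ be a symmetric irreducible proposal matrix on a finite set $\Omega$. Write $\tau_A$ for the hitting time of $A$, and $\mu(f)=\sum_x\mu_xf(x)$. The result of this section bounds the effect of changing the score. The essential point is that the bound (2) does not depend on the time $T$.

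**Proposition 3.1.** *Fix a score $H^0$, an initial distribution $\mu$, $T\ge1$ and $\delta\in(0,1)$. There are a probability vector $\nu$ and weights $\omega_x\ge0$, depending only on these data and $\Psi$, with*
$$\sum_x\omega_x\le2+\ln|\Omega|+\max H^0-\mu(H^0),\tag{2}$$
*such that for every $V:\Omega\to\mathbb R$ and $A\subset\Omega$, the Metropolis chain for $H=H^0+V$ satisfies*
$$P_\mu(\tau_A>T)\ge\exp\Big(-\frac{2T}{\delta^2}\sum_{x\in A}\nu_xe^{V(x)}-\sum_x\omega_x\big(e^{|V(x)|}-1\big)\Big)-2\delta.\tag{3}$$

*Proof.* Put $\chi=\delta/T$ and add a vertex $\partial$ to $\Omega$. Define conductances
$$c_{xy}=\Psi(x,y)\min\{e^{H(x)},e^{H(y)}\}\quad(x\ne y),\qquad c_{x\partial}=\chi e^{H(x)},$$
and define $c^0$ from $H^0$ in the same way. Sums over neighbors $y$, and over unordered edges $\{x,y\}$, include $\partial$ unless stated otherwise.

*Step 1: the weights.* Let $(X^0_k)$ be the chain for $H^0$ started from $\mu$. Set
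$$\nu_x=\sum_{k\ge0}\chi(1+\chi)^{-k-1}P(X_k^0=x),\qquad u_x=\frac{\nu_x}{\chi e^{H^0(x)}}>0,\qquad u_\partial=0.$$
By reversibility, $\sum_yc^0_{xy}(u_x-u_y)=\mu_x$. Hence for every $f$ with $f_\partial=0$,
$$\mu(f)=\sum_{\{x,y\}}c^0_{xy}(u_x-u_y)(f_x-f_y).\tag{4}$$

Let $D_{xy}=c^0_{xy}(\sqrt{u_x}-\sqrt{u_y})^2$ and $\omega_x=2\sum_yD_{xy}$. Take $f=\ln u$ on $\Omega$ in (4), and use $4(\sqrt a-\sqrt b)^2\le(a-b)\ln(a/b)$. This gives
$$4\sum_{\{x,y\}\subset\Omega}D_{xy}\le\mu(\ln u)-\nu(\ln u)=\mu(\ln\nu)-\nu(\ln\nu)+\nu(H^0)-\mu(H^0).$$
Here $\mu(\ln\nu)\le0$ and $-\nu(\ln\nu)\le\ln|\Omega|$. Since $D_{x\partial}=\nu_x$, we obtain (2).

*Step 2: a harmonic function.* For the chain with score $H$, let
$$h_x=E_x(1+\chi)^{-\tau_A},\qquad g_x=1-(1-\delta)h_x,\qquad g_\partial=1.$$
Conditioning on the first step shows that $\sum_yc_{xy}(g_y/g_x-1)=0$ for $x\in\Omega\setminus A$. For $x\in A$ we have $g_x=\delta$, and the same sum is at most $2e^{H(x)}/\delta$. Multiplying by $u_x$ and summing,
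$$\sum_{\{x,y\}}c_{xy}\Phi_{xy}\le\frac{2T}{\delta^2}\sum_{x\in A}\nu_xe^{V(x)},\tag{5}$$
where $\Phi_{xy}=u_x(e^z-1)+u_y(e^{-z}-1)$ and $z=\ln(g_y/g_x)$.

*Step 3: a single edge.* We claim that on every edge
$$c^0(u_x-u_y)z-c\,\Phi\le2\big(e^{|\ln(c/c^0)|}-1\big)D.\tag{6}$$

Suppose that $c\ge c^0$. We have $\Phi\ge(u_x-u_y)z$, and the AM–GM inequality gives $\Phi\ge-(\sqrt{u_x}-\sqrt{u_y})^2$. So the left side is at most $-(c-c^0)\Phi\le(c/c^0-1)D$.

Suppose that $c<c^0$. By symmetry assume $u_x\ge u_y$, and write $z_+=\max\{z,0\}$. Then $\Phi\ge(u_x-u_y)z+u_xz_+^2/2$, so the left side is at most
$$(c^0-c)(u_x-u_y)z_+-\frac{cu_xz_+^2}{2}\le\frac{(c^0-c)^2(u_x-u_y)^2}{2cu_x}\le2\Big(\frac{c^0}{c}-1\Big)D.$$
The last step uses $(u_x-u_y)^2\le4u_x(\sqrt{u_x}-\sqrt{u_y})^2$. This proves (6).

*Step 4: conclusion.* With $V(\partial)=0$, we have $|\ln(c_{xy}/c^0_{xy})|\le\max\{|V(x)|,|V(y)|\}$. Take $f=-\ln g$ in (4) and apply (5) and (6):
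$$\mu(-\ln g)\le\frac{2T}{\delta^2}\sum_{x\in A}\nu_xe^{V(x)}+\sum_x\omega_x\big(e^{|V(x)|}-1\big).$$
Jensen's inequality gives $\mu(g)\ge e^{-\mu(-\ln g)}$. Finally,
$$\mu(g)\le\delta+\mu(1-h)\le\delta+\chi T+P_\mu(\tau_A>T).$$
Since $\chi T=\delta$, we obtain (3). ■

## 4 The Random Model with $m$-gram Scoring Function

This section proves our two main results.

**Theorem 4.1.** *Fix $m\ge3$, $C>0$ and $\alpha\in(0,1)$ with $\eta=\alpha-C\alpha^m/2>0$. Let $n\sim CN\ln N$ and $0<\epsilon<\eta$. For each blind start, whp*
$$P_\mu\big(\tau(\alpha N)>(N!)^{\eta-\epsilon}\big)\ge\exp(-N^{3.7-m}).$$
*In particular, this probability tends to $1$ for $m\ge4$. For every $m\ge3$, whp $E_\mu\tau(\alpha N)\ge(N!)^{\eta-\epsilon-o(1)}$.*

**Theorem 4.2.** *Fix $m\ge4$ and $\epsilon>0$, and let $N\le n\le N^{2m/7-\epsilon}$. For each blind start, whp*
$$P_\mu\big(\tau(N^{1/8})>\exp(N^{1/9})\big)=1-o(1).$$

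In both theorems $m\ge3$, $n\ge N$ and $n^2\le N^{m-1/2}$. We assume this throughout the section.

### 4.1 Matches

We describe a candidate $\sigma$ by $\rho=\sigma^{-1}\kappa$. The fixed points of $\rho$ are the correctly decoded letters.

**Definition 4.3.** A position $t$ is an *$\ell$-match* for $\rho$ if $\rho$ maps the word of length $\ell$ at position $t$ of $Y$ to a word that occurs in $Y$.

Let $\ell_0$ be the least integer with $nN^{\ell_0}\ge N^{m-1/8}$. Then $\ell_0\le m-1$ and $N^{\ell_0}\ge n$. We use the following functions of $(Y,\rho)$.

- $f$ is the number of fixed points of $\rho$.
- $Q$ is the number of $m$-matches and $L$ is the number of $\ell_0$-matches, so $Q\le L$.
- $r_\ell$ is the largest number of $\ell$-matches occupying disjoint sets of positions.
- $M_\ell$ is the number of pairs $(t,t')$ such that $\rho$ maps the word of length $\ell$ at $t$ to the word at $t'$. We set $M_0=n^2$.
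- $Z=K_0\ln N\sum_{\ell=0}^{m-1}N^{\ell-m}M_\ell$, where $K_0$ is a sufficiently large constant.

Under $\mathbf P$, we take $\rho$ to be uniform and independent of $Y$. Note that $\mathbf P(f\ge k)\le1/k!$. We write $\mathbf E^*$ for expectation restricted to the event that $Y$ is regular.

**Lemma 4.4.** *For $1\le\ell\le m$ and $1\le j\le N/(2m)$,*
$$\mathbf P(r_\ell\ge j)\le\Big(\frac{Kn^2j^{\ell-1}}{N^\ell}\Big)^j,\qquad\mathbf EZ\le\frac{Kn^2\ln N}{N^m}.$$
*If $Y$ is regular, then $Z\le\frac12+\Delta^2L/N$.*

*Proof.* Fix $j$ disjoint windows of length $\ell$, and a target position for each. Suppose the windows contain $k$ distinct letters. Given $Y$, the probability that $\rho$ maps every window to its target is at most $(2/N)^k$. By (1), each of the $\ell j$ positions repeats an earlier letter of the windows with conditional probability at most $3mj/N$. Hence
$$\mathbf E(2/N)^k\le\big((2+3mj)/N\big)^{\ell j}.$$
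There are at most $\binom{2n}{j}(2n)^j$ choices of windows and targets, which gives the first bound. The case $j=1$ gives $\mathbf EM_\ell\le Kn^2/N^\ell$, and hence the second.

Now let $Y$ be regular. For $\ell<\ell_0$ we have $M_\ell\le Kn(\ln N+n/N^\ell)$ and $nN^{\ell-m}<N^{-1/8}$, so these terms contribute $o(1)$ to $Z$. For $\ell\ge\ell_0$ we have $M_\ell\le KL\ln N$, and these terms contribute at most $K\Delta L/N$. ■

### 4.2 The Reference Alphabet

The ciphertext carries information about the key because the plaintext favors grams of large weight. We remove this bias by adjusting the weights.

**Lemma 4.5.** *On an enlarged probability space there are i.i.d. uniform weights $\xi^0$ such that $\xi^0$, $Y$ and $\kappa$ are independent and the following holds. Let $H^0$ be the score of $Y$ computed from $\xi^0$, and let $\zeta_t=\frac12\ln(1/\xi^0_{\kappa(y_t)})$. Then whp, for all $\sigma$,*
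$$|H(\sigma)-H^0(\sigma)|\le\sum_{t\text{ an }m\text{-match}}\zeta_t+Z,\tag{7}$$
*where the right side is evaluated at $\rho=\sigma^{-1}\kappa$.*

*Proof.* Let $\operatorname{occ}(w)$ count the occurrences of $w$ in $s$, with the value $n+1$ for the empty word. Put $n_x=\sum_j\operatorname{occ}(xj)$. Given $s$, the density of $\xi$ is proportional to
$$\prod_a\xi_a^{\operatorname{occ}(a)}\prod_xR_x^{-n_x}.$$

We remove the factors $R_x^{-n_x}$ with auxiliary gamma variables, a standard device (see [7]). Let $\lambda_x$ be a sum of $n_x$ new independent exponential variables of mean $1$, divided by $R_x$. For $n_x\ge1$ its conditional density is $R_x^{n_x}\lambda^{n_x-1}e^{-\lambda R_x}/(n_x-1)!$. So, given $(s,\lambda)$, the weights are independent, and $\xi_{xj}$ has density proportional to $z^{\operatorname{occ}(xj)}e^{-\lambda_xz}$ on $[0,1]$.

Let $\xi^0_a$ be the conditional distribution function of $\xi_a$, evaluated at $\xi_a$. These variables are i.i.d. uniform and independent of $(s,\lambda,\kappa)$. This proves the independence claim. Moreover,
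$$\big|(\operatorname{occ}(xj)+1)\ln\xi_{xj}-\ln\xi^0_{xj}\big|\le\lambda_x.$$

Whp both alphabets are typical, $Y$ is regular, and all $n$ exponential variables are at most $2\ln n$. Then $\lambda_x\le K\operatorname{occ}(x)\ln N/N=o(1)$, and so $|R_x-R^0_x|\le K\operatorname{occ}(x)\ln N$. Therefore
$$\Big|\ln\frac{p_{xj}}{p^0_{xj}}\Big|\le\frac{\operatorname{occ}(xj)}2\ln\frac1{\xi^0_{xj}}+\frac{K\operatorname{occ}(x)\ln N}{N}.\tag{8}$$
Since both probabilities are at most $3/N$, we also have
$$|p_{xj}-p^0_{xj}|\le\frac KN\Big(\operatorname{occ}(xj)+\frac{\operatorname{occ}(x)\ln N}{N}\Big).\tag{9}$$

For the score $q=\gamma$ we need in addition that
$$\Big|\ln\frac{\pi_x}{\pi^0_x}\Big|\le K\ln N\sum_{\ell=0}^{m-1}N^{\ell-m}\operatorname{occ}(x_1\cdots x_\ell).\tag{10}$$
To see this, write $\pi-\pi^0=\sum_{k\ge0}d\,(\Pi^0)^k$ with $d=\pi(\Pi-\Pi^0)$. For $k\le m-2$, the value of the $k$-th term at $x$ involves only grams ending in $x_1\cdots x_\ell$, where $\ell=m-1-k$. By (9), its absolute value is at most
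$$KN^{1-m}N^{\ell-m}\Big(\operatorname{occ}(x_1\cdots x_\ell)+\frac{\ln N}{N}\operatorname{occ}(x_1\cdots x_{\ell-1})\Big).$$
For the remaining terms, note that $d$ has total mass zero and $\|d\|_1\le Kn\ln N/N^m$. By typicality, $(\Pi^0)^m$ at least halves the $\ell^1$ norm of any vector of mass zero. The entries of $(\Pi^0)^{m-1}$ are at most $KN^{1-m}$. So the terms with $k\ge m-1$ contribute at most $KN^{1-m}\|d\|_1$ in total. Since $\pi_x$ and $\pi_x^0$ are both $(1+o(1))N^{1-m}$, (10) follows.

Finally, sum (8) and (10) over the grams $\sigma(y_{t'})$. Such a gram equals the plaintext gram $\kappa(y_t)$ exactly when $\rho(y_t)=y_{t'}$. By regularity each $t$ arises at most once. This gives the first term of (7), and the other terms add up to at most $Z$. ■

Given a regular $Y$, the $\zeta_t$ are i.i.d. exponential with mean $1/2$. To prove that a property of $(Y,\zeta)$ holds whp, we may therefore take $Y$ from $\mathbf P$ and $\zeta$ independent of it.

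We can now reduce both theorems to estimates for a uniform permutation. For $\mathcal A\subset S_N$, let $\mathcal A^+$ be the set of permutations within one transposition of $\mathcal A$.

**Proposition 4.6.** *Let $\mathcal A\subset S_N$ and $v:S_N\to[0,\infty)$ depend only on $Y$, with $v=0$ on $\mathcal A$. Suppose that whp the right side of (7) is at most $v(\rho)$ for all $\rho\notin\mathcal A$. Put*
$$b_1=\mathbf E^*[e^{v}1_{\mathcal A^+}],\qquad b_2=\mathbf E^*[e^{v}-1].$$
*Fix a blind start and deterministic $T\ge1$, $\delta\in(0,1)$. Then whp the algorithm's states $\sigma_i$ satisfy*
$$P_\mu\big(\sigma_i^{-1}\kappa\notin\mathcal A\text{ for all }i\le T\big)\ge\exp\Big(-\frac{\Delta Tb_1}{\delta^2}-\Delta^2nb_2\Big)-2\delta.$$

*Proof.* Let $A$ and $A^+$ be the sets of $\sigma$ for which $\sigma^{-1}\kappa$ lies in $\mathcal A$ and in $\mathcal A^+$. No proposal from outside $A^+$ lands in $A$. So replacing $H$ by $H^0$ on $A$ does not change the law of $\tau_{A^+}$. After this replacement, whp $|H(\sigma)-H^0(\sigma)|\le v(\sigma^{-1}\kappa)$ for every $\sigma$. Apply Proposition 3.1 with target $A^+$.

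We first bound (2). For typical $\xi^0$ we have $H^0\le0$ and $-\ln q^0_a\le\ln(1/\xi^0_a)+K\ln N$. Since $(\mu,Y)$ is independent of $\xi^0$, Markov's inequality shows that whp $\sum\omega_\sigma\le\Delta n$.

Next, $\nu$ and $\omega$ are functions of $(\xi^0,Y)$. Given these, $\sigma^{-1}\kappa$ is uniform for each fixed $\sigma$. Replace the law of $Y$ by $\mathbf P$, at a cost of $o(1)$, and apply Markov's inequality again. Whp
$$\sum_{\sigma\in A^+}\nu_\sigma e^{v(\sigma^{-1}\kappa)}\le\frac{\Delta b_1}2,\qquad\sum_\sigma\omega_\sigma\big(e^{v(\sigma^{-1}\kappa)}-1\big)\le\Delta b_2\sum_\sigma\omega_\sigma.$$
Substituting into (3) completes the proof. ■

### 4.3 Long Texts

*Proof of Theorem 4.2.* Put $z=\sqrt n\,\Delta^m$. A sum of $m$ of the $\zeta_t$ exceeds $\ln z$ with probability at most $K(\ln N)^{m-1}/z^2=o(1/n)$. So whp every $m$ consecutive $\zeta_t$ sum to at most $\ln z$.

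Let $j_0=\lceil N^{1/9}\rceil$, $j_1=\lceil N^{1/8}\rceil$, and
$$\mathcal A=\{r_m\ge j_0\}\cup\{r_{\ell_0}\ge j_1\}\cup\{f\ge j_1\}.$$
Choosing matches greedily from the left shows that all $\ell$-matches lie in at most $r_\ell$ intervals of length $\ell$. Thus we may take $v=r_m\ln z+Z$ outside $\mathcal A$. There $L\le mj_1$, so $Z\le1$ for regular $Y$.

For $j\le j_0$ we have $Kzn^2j^{m-1}/N^m\le N^{-m/7}$. Lemma 4.4 therefore gives
$$b_2\le2\,\mathbf EZ+e\sum_{1\le j<j_0}\Big(\frac{Kzn^2j^{m-1}}{N^m}\Big)^j\le n^{5/2}N^{-m+o(1)}.$$
Hence $\Delta^2nb_2\le N^{-7\epsilon/2+o(1)}\to0$.

By the choice of $\ell_0$,
$$\frac{Kn^2j_1^{\ell_0-1}}{N^{\ell_0}}\le Kn^3N^{1/8-m}j_1^{m-2}\le N^{-1/8}.$$
Since $|\mathcal A^+|\le N^2|\mathcal A|$ and $e^v\le ez^{j_0}$, we get
$$b_1\le eN^2\Big(N^{-mj_0/7}+z^{j_0}N^{-j_1/8}+\frac{z^{j_0}}{j_1!}\Big)\le N^{-j_0/2}.$$
Apply Proposition 4.6 with $T=\exp(N^{1/9})$ and $\delta=1/N$. ■

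### 4.4 Texts of Length of Order $N\ln N$

Now let $n\sim CN\ln N$. Then $\ell_0=m-1$, and each letter occurs at most $\Delta$ times in a regular text. A factorial bound requires control of permutations with a positive fraction of fixed points, which takes three more lemmas.

Put $f_0=\lceil N/\Delta^{14}\rceil$ and
$$\phi(k)=\frac n2\Big(\frac kN\Big)^m+k(\ln N)^{3/4}\quad(k\ge f_0),\qquad\phi(k)=\phi(f_0)\quad(k<f_0).$$

**Lemma 4.7.** *Whp the following hold.*

1. *For every set $I$ of $j\ge1$ positions, $\sum_{t\in I}\zeta_t\le0.6\,j\ln(30n/j)$.*
2. *For every $F\subset\aleph$, $\sum_{t:\,y_t\in F^m}\zeta_t\le\phi(|F|)$.*

*Proof.* Since $\mathbb Ee^{1.8\zeta_t}=10$, the first statement fails with probability at most
$$\sum_{j=1}^n\binom nj10^j(30n/j)^{-1.08j}\le\sum_{j=1}^n(30n/j)^{-0.08j}=o(1).$$

For the second, it suffices to treat $k=|F|\ge f_0$. Under $\mathbf P$, the weights within a row are exchangeable. So, given the text so far, all letters that have not yet followed the current context are equally likely to come next. As long as no letter has occurred more than $\Delta$ times, the next letter lies in $F$ with probability at most
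$$\frac{k}{N-\Delta}+\frac{3\Delta}{N}\le\frac{k+5\Delta}{N}.$$

Let $J_t$ indicate that $y_t\in F^m$ and that no letter has occurred more than $\Delta$ times by the end of $y_t$. Given $Y_1,\dots,Y_{t-1}$, its mean is at most $\bar p=((k+5\Delta)/N)^m$. For a residue class $I$ modulo $m$ and $0<\theta<2$, it follows that
$$\mathbf E\exp\Big(\theta\sum_{t\in I}J_t\zeta_t\Big)\le\exp\Big(\frac{|I|\bar p\,\theta}{2-\theta}\Big).$$
Thus $\sum_tJ_t\zeta_t\le n\bar p/(2-\theta)+mb/\theta$, except with probability $me^{-b}$.

Take $\theta=(\ln N)^{-1/2}$ and $b=2k\ln(eN/k)=O(k\ln\ln N)$. Since $n\bar p=O(k\ln N)$, the bound is at most $\phi(k)$. The total failure probability is at most $m\sum_{k\ge f_0}\binom Nke^{-b}=o(1)$. ■

**Lemma 4.8.** *For $1\le j\le N/\Delta^3$,*
$$\mathbf P(Q\ge j,\ Y\text{ regular})\le(\Delta^3j/N)^{j+m-3}.$$

*Proof.* Fix a set $I$ of $j$ positions. Let
$$U=\bigcup_{t\in I}\{t,\dots,t+m-1\},\qquad U'=\bigcup_{t\in I}\{t+1,\dots,t+m-1\}.$$
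Call $i\in U'$ *fresh* if $Y_i$ does not occur at an earlier position of $U$.

Fix a regular $Y$, and reveal $\rho(Y_i)$ for $i\in U$ from left to right. At a fresh position, $\rho(Y_i)$ is uniform on at least $N/2$ letters. If $I$ consists of $m$-matches, it must be one of the at most $\Delta$ letters that follow $\rho(Y_{i-1})$ somewhere in $Y$. So each fresh position contributes a factor of at most $2\Delta/N$.

By (1), a position fails to be fresh with conditional probability at most $3mj/N$. Averaging over $Y$ gives
$$\mathbf P(I\text{ consists of }m\text{-matches},\ Y\text{ regular})\le\psi^{|U'|},\qquad\psi=3\Delta j/N.$$

Call $t\in I$ a *leader* if it is the first element or exceeds its predecessor by at least $m-1$. If there are $h$ leaders, then $|U'|\ge j+(m-2)h\ge j+m-3+h$. A set $I$ is determined by its leaders and its pattern of short gaps, so at most $\binom nhm^j$ sets have $h$ leaders. Since $n\psi\le\Delta^{1.6}j$, the probability in the lemma is at most
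$$m^j\psi^{j+m-3}\sum_{h=1}^j\frac{(n\psi)^h}{h!}\le(em\Delta^{1.6})^j\,\psi^{j+m-3}\le(\Delta^3j/N)^{j+m-3}.\qquad■$$

Call a position $i$ an *echo* if $\rho$ or $\rho^{-1}$ maps $Y_{i-1}Y_i$ to a digram of $Y$ that ends before position $i$. Let $W$ be the number of echoes.

**Lemma 4.9.** *For every $\rho$, $\mathbf E^*[N^{W/2}\mid\rho]\le\exp(\Delta^2\sqrt N)$. If $Y$ is regular, then at most $2W$ of the $m$-matches have $\rho(y_t)\ne y_t$, and $L\le\Delta(f+2W)$.*

*Proof.* While no letter has occurred more than $\Delta$ times, at most $2\Delta$ values of the next letter create an echo. By (1), the expectation is at most $(1+6\Delta/\sqrt N)^{n+m}$, which gives the first claim.

Suppose $\rho$ maps the word of length $\ell\ge2$ at $t$ to the word at $t'\ne t$. Then the later of the two words ends in an echo. An echo arises from at most two such pairs when $\ell=m$, because the grams are distinct. It arises from at most $2\Delta$ pairs when $\ell=m-1$. Finally, at most $\Delta f$ positions begin a word fixed by $\rho$. ■

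*Proof of Theorem 4.1.* Let $\mathcal A=\{f\ge\alpha N\}$. We have two bounds for the right side of (7), both valid whp. Part 1 of Lemma 4.7 gives
$$v_1=0.6\,Q\ln(30n/Q)+Z,$$
where the first term is zero if $Q=0$.

For the second bound, apply part 2 of Lemma 4.7 to the matches fixed by $\rho$, and part 1 to the others. Considering separately $j\ge30nN^{-0.2}$ and $j<30nN^{-0.2}$ shows that
$$0.6\,j\ln(30n/j)\le\tfrac18\,j\ln N+N^{0.85}.$$
There are at most $2W$ matches of the second kind, and $Z\le\Delta^3$ by Lemma 4.4. This gives the bound
$$v_2=\phi(f)+\tfrac14W\ln N+2N^{0.85}.$$
Set $v=\min\{v_1,v_2\}$ outside $\mathcal A$. By Lemma 4.9,
$$\mathbf E^*\big[e^{v_2}N^{W/4}\mid\rho\big]\le\exp\big(\phi(f)+N^{0.9}\big).\tag{11}$$

To bound $b_2$, we cover the complement of $\mathcal A$ by three cases.

*Case 1: $L<N/\Delta^{12}$.* Here $Z\le1$ and $Q<N/\Delta^{12}$. Use $v_1$, Lemma 4.8 and the inequality $(30n/j)^{0.6}\le\Delta(N/j)^{0.6}$. The contribution is at most
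$$2\,\mathbf EZ+e\sum_{1\le j<N/\Delta^{12}}\Big(\Delta^4(j/N)^{0.4}\Big)^j\Big(\frac{\Delta^3j}{N}\Big)^{m-3}.$$
Throughout the sum $\Delta^4(j/N)^{0.4}\le\Delta^{-0.8}$. Applying this to all but one of the $j$ factors shows that the contribution is at most $N^{2.6-m+o(1)}$.

*Case 2: $L\ge N/\Delta^{12}$ and $f<f_0$.* Lemma 4.9 forces $W\ge N/(3\Delta^{13})$. Since $\phi(f_0)\le f_0\ln N$, (11) bounds the contribution by
$$\exp\Big(f_0\ln N+N^{0.9}-\frac{N\ln N}{12\Delta^{13}}\Big)\le e^{-f_0}.$$

*Case 3: $f_0\le f<\alpha N$.* Uniformly for $k\ge f_0$ we have $\ln k!=(1-o(1))k\ln N$. So (11) gives
$$\mathbf E^*\big[e^{v_2}1_{\{f=k\}}\big]\le\frac{e^{\phi(k)+N^{0.9}}}{k!}=\exp\Big(-k\ln N\Big[1-\frac C2\Big(\frac kN\Big)^{m-1}-o(1)\Big]\Big).\tag{12}$$
For $k<\alpha N$ the bracket is at least $\eta/\alpha-o(1)$. The total contribution is therefore at most $e^{-f_0}$.

Together the three cases give $\Delta^2nb_2\le N^{3.6-m+o(1)}$.

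For $b_1$, note that $\mathcal A^+\subset\{f\ge\alpha N-2\}$. The set $\mathcal A$ contributes at most $(N!)^{-\alpha+o(1)}$. By (12), the two remaining values of $f$ contribute at most $(N!)^{-\eta+o(1)}$. Hence $b_1\le(N!)^{-\eta+o(1)}$.

Apply Proposition 4.6 with $T=(N!)^{\eta-\epsilon}$ and $\delta=e^{-N}$. Whp
$$P_\mu(\tau(\alpha N)>T)\ge\exp\big(-(N!)^{-\epsilon+o(1)}-N^{3.6-m+o(1)}\big)-2e^{-N}\ge\exp(-N^{3.7-m}).$$
The bound on the expectation follows because $e^{N^{0.7}}=(N!)^{o(1)}$. ■

## 5 The Digram Gibbs Measure

Let $m=2$. The Gibbs measure of [13, §4.3] is proportional to $e^{\beta\tilde H_2}$, where
$$\tilde H_2(\sigma)=\sum_{i,j}\gamma_{ij}\ln\gamma_{\sigma(i)\sigma(j)}.$$
The correct key is the identity, and $\beta$ stands for the length of the text. This score has no sampling noise, and the classical bottleneck argument suffices.

**Theorem 5.1.** *Fix $C>0$ and $\alpha\in(0,1)$ with $\eta=\alpha-C\alpha^2/2>0$. Let $\beta\sim CN\ln N$ and $0<\epsilon<\eta$. Whp the Metropolis chain for $\beta\tilde H_2$, started from the uniform distribution $\mu$, satisfies*
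$$P_\mu\big(\tau(\alpha N)\le(N!)^{\eta-\epsilon}\big)\le(N!)^{-\epsilon+o(1)}.$$

*Proof.* Let $f(\sigma)$ be the number of fixed points of $\sigma$. We first show that whp, uniformly in $\sigma$,
$$\tilde H_2(\sigma)=\ln\frac2{N^2}-1+\frac12\Big(\frac{f(\sigma)}N\Big)^2+o(1).\tag{13}$$
In a typical alphabet $\gamma_{ij}=(2+o(1))\xi_{ij}/N^2$. Put $\bar\xi=\max\{\xi,1/N\}$. Whp $\sum|\ln\xi_{ij}|=O(N^2)$ and $\sum\ln(\bar\xi_{ij}/\xi_{ij})=o(N^2)$. Hence
$$\tilde H_2(\sigma)=\ln\frac2{N^2}+G(\sigma)+o(1),\qquad G(\sigma)=\frac1{N^2}\sum_{i,j}2\xi_{ij}\ln\bar\xi_{\sigma(i)\sigma(j)}.$$

A summand has mean $-\frac12+o(1)$ if both $i$ and $j$ are fixed, and $-1+o(1)$ otherwise. Changing one weight changes $G(\sigma)$ by at most $4\ln N/N^2$. The bounded differences inequality [10] gives
$$\mathbb P\big(|G(\sigma)-\mathbb EG(\sigma)|>N^{-1/4}\big)\le2\exp\big(-N^{3/2}/(8\Delta)\big).$$
A union bound over $\sigma$ proves (13).

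Put $w=e^{\beta\tilde H_2}$. The initial distribution is pointwise at most the invariant measure $w/(N!\min w)$, and so is the distribution at every later time. Let $B=\{\alpha N\le f<\alpha N+2\}$. By (13), the chain lies in $B$ at any given time with probability at most
$$\frac{\exp\big(\beta\alpha^2/2+o(\beta)\big)}{\lceil\alpha N\rceil!}=(N!)^{-\eta+o(1)}.$$
The chain starts in $\{f\ge\alpha N\}$ with probability at most $(N!)^{-\alpha+o(1)}$. Otherwise it can enter that set only through $B$. A union bound over time completes the proof. ■

## 6 Conclusion

For random alphabets, a text can be long enough to determine the key and still be far too short for the Metropolis algorithm to find it quickly. When $m\ge4$, length $32N\ln N$ determines the key, yet the algorithm needs a positive power of $N!$ steps at that length from any blind start. It remains superpolynomial at lengths up to $N^{2m/7-\epsilon}$.

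These bounds concern one algorithm, and we do not claim that their exponents are sharp. They do not conflict with its success on English, which has few letters and very uneven letter frequencies.

Two cases remain open. Our comparison costs roughly the dissipated entropy, of order $n$, times the expected number of matches, of order $n^2/N^m$. At $n\asymp N\ln N$ this is small only for $m\ge4$. A high probability bound for trigrams, and any superpolynomial bound from a random start for the observed digram score, will need a further idea.
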